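\documentclass[12pt]{article}
\usepackage{amsmath,amssymb,amsthm,fullpage}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{definition}{Definition}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Var}{\operatorname{Var}}
\newcommand{\Cov}{\operatorname{Cov}}
\newcommand{\bxi}{\boldsymbol{\xi}}
\newcommand{\bth}{\boldsymbol{\theta}}
\newcommand{\beps}{\boldsymbol{\epsilon}}
\title{A Short Proof of Identifiability for Bivariate Competing Risks Models with Gamma Frailty}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

{\bf Abstract.} Ghosh, Dewanji and Das (2024a) proved that four Gamma frailty models for bivariate failure times with competing risks are identifiable. Their proofs treat the models one by one, using explicit formulas for the unconditional distributions. We give one short proof for all four, under the same assumptions, in which no Gamma integral is evaluated. An observable cause-specific hazard is the baseline hazard times the mean frailty among surviving pairs. At the origin this mean equals one, which identifies the baseline, and its gradient gives the frailty variance and covariance. We also obtain identifiability from current status data with a common monitoring time.

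\section{Introduction}

Bivariate competing risks data record when, and from which cause, each of two related individuals fails. In the current status version, one learns only whether each individual has failed by a monitoring time and, if so, from which cause. Dependence within a pair is often described by unobserved frailties that multiply the cause-specific hazards (see Gorfine and Hsu, 2011). One then needs to know that the baseline hazards and the frailty parameters can be separated.

Ghosh et al.\ (2024a, Theorems 2.1--2.4) established this for a parametric class of baseline hazards with shared, correlated, shared cause-specific and correlated cause-specific Gamma frailty. For each model, they integrate out the frailties and recover the baseline parameters by letting time tend to zero. The frailty parameters are then recovered by four different arguments. These use, respectively, the monotonicity of $(1+x)^{1+1/x}$, the exponents in the joint survival function, a cancellation between the marginal sub-density and survival functions, and a limit of the joint sub-density. Non-parametric baselines and non-parametric frailties are taken up in Ghosh et al.\ (2024b, 2024c) and in the thesis of Ghosh (2026). We did not have the full texts of these three works, so our comparison of proofs is with Ghosh et al.\ (2024a).

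The ingredients of our proof are classical. Writing an observable hazard in terms of the mean frailty among survivors goes back to Vaupel et al.\ (1979), and it is well known that this mean falls at a rate governed by the frailty variance (see Vaupel and Yashin, 1985). We apply this to a cause-specific form of the hazard vector of Johnson and Kotz (1975). The limit at time zero under a finite frailty mean comes from Elbers and Ridder (1982) and Heckman and Singer (1984); see Abbring and van den Berg (2003) for competing risks. We recover the baseline by this limit, just as Ghosh et al.\ (2024a) do.

The simplification lies in the rest of the argument. One identity replaces all the explicit distribution formulas, and one gradient replaces the four arguments for the frailty parameters. The cancellation in the proof of their Theorem 2.3 is the marginal Gamma case of this identity.

Section 2 describes the models and proves their identifiability. Section 3, which is not needed for that proof, extends the result to current status data. Section 4 contains some remarks on other frailty distributions.

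\section{The Models and Identifiability}

For $k=1,2$, let $T_k\in(0,\infty)$ be the failure time of the $k$th individual and $J_k\in\{1,\ldots,L_k\}$ its cause. Given the frailty vector $\beps=(\epsilon^{(k)}_j)$, the outcomes $(T_1,J_1)$ and $(T_2,J_2)$ are independent, with cause-specific hazards $h^{(k)}_{0j}(t)\,\epsilon^{(k)}_j$. That is, with $H^{(k)}_{0j}(t)=\int_0^t h^{(k)}_{0j}(u)\,du<\infty$,
\begin{equation}\label{model}
\begin{aligned}
P[T_k>t\mid\beps]&=\exp\Big[-\sum_{j=1}^{L_k}\epsilon^{(k)}_jH^{(k)}_{0j}(t)\Big],\\
P[T_k\le t,\,J_k=j\mid\beps]&=\int_0^t h^{(k)}_{0j}(u)\,\epsilon^{(k)}_j\,P[T_k>u\mid\beps]\,du .
\end{aligned}
\end{equation}

Each baseline hazard $h^{(k)}_{0j}$ has its own parameters $\gamma,\alpha>0$ and belongs to the class of Ghosh et al.\ (2024a),
\begin{equation}\label{class}
h(t;\gamma,\alpha)=a(\gamma,\alpha)\,t^{\gamma-1}\,b(t;\gamma,\alpha).
\end{equation}
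Here $a$ and $b$ are known positive functions, $a(\gamma,\cdot)$ is one-to-one for each $\gamma$, and $b(t;\gamma,\alpha)\to1$ as $t\to0+$. We collect the baseline parameters in $\bxi\in\boldsymbol{\Xi}$ and the frailty parameters in $\bth\in\boldsymbol{\Theta}$. The joint sub-distribution functions
\[
F_{j_1j_2}(t_1,t_2;\bxi,\bth)=P[T_1\le t_1,\,T_2\le t_2,\,J_1=j_1,\,J_2=j_2]
\]
determine the law of $(T_1,J_1,T_2,J_2)$, the failure times being finite as in Ghosh et al.\ (2024a).

\begin{definition}
A model is identifiable within $\boldsymbol{\Xi}\times\boldsymbol{\Theta}$ if two parameter values $(\bxi,\bth)$ and $(\tilde\bxi,\tilde\bth)$ must coincide whenever they give the same $F_{j_1j_2}(t_1,t_2)$ for all $j_1,j_2$ and all $t_1,t_2>0$.
\end{definition}

\subsection{Shared and correlated Gamma frailty models}

In the \emph{shared} model, every $\epsilon^{(k)}_j$ equals one Gamma variable with mean $1$ and standard deviation $\sigma>0$, and $\bth=\sigma$.

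In the \emph{correlated} model (Yashin et al., 1995), $\bth=(\sigma_1,\sigma_2,\rho)$ with $\sigma_1,\sigma_2>0$ and $0<\rho<\min(\sigma_1/\sigma_2,\sigma_2/\sigma_1)$. For every $j$,
\[
\epsilon^{(k)}_j=\epsilon^{(k)}=\sigma_k^2(Z_0+Z_k),
\]
where $Z_0,Z_1,Z_2$ are independent Gamma variables with unit rate and shapes $\kappa_0=\rho/(\sigma_1\sigma_2)$, $\sigma_1^{-2}-\kappa_0$ and $\sigma_2^{-2}-\kappa_0$. Thus $\epsilon^{(1)},\epsilon^{(2)}$ have mean $1$, standard deviations $\sigma_1,\sigma_2$ and correlation $\rho$.

\subsection{Cause-specific Gamma frailty models}

Here $L_1=L_2=L$, and the pairs $(\epsilon^{(1)}_j,\epsilon^{(2)}_j)$, $j=1,\ldots,L$, are independent. In the \emph{shared cause-specific} model, both components of the $j$th pair equal one Gamma variable with mean $1$ and standard deviation $\sigma_j>0$. In the \emph{correlated cause-specific} model, the $j$th pair has the correlated Gamma law above, with parameters $(\sigma_{1j},\sigma_{2j},\rho_j)$. In either case, $\bth$ lists these parameters over all $j$.

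\subsection{Identifiability of the four models}

In each model, the frailty consists of independent pairs $(U,V)$, with $U$ acting on the first individual and $V$ on the second. There is one pair in Sub-section 2.1 and one pair per cause in Sub-section 2.2, and $U=V$ in the shared models. Always $\E U=\E V=1$, and $\bth$ is determined by the covariance matrices of the pairs. We use nothing else about these positive random variables.

\begin{theorem}\label{main}
With baseline hazards in the class \eqref{class}, each of the four Gamma frailty models is identifiable within $\boldsymbol{\Xi}\times\boldsymbol{\Theta}$.
\end{theorem}

\begin{proof}
Fix a frailty pair $(U,V)$ and put
\[
m(x,y)=\frac{\E[Ue^{-xU-yV}]}{\E[e^{-xU-yV}]},\qquad x,y\ge0.
\]
By dominated convergence, $m$ is continuous and, since the second moments are finite, we may take right derivatives under the expectations. This gives
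\begin{equation}\label{origin}
m(0,0)=1,\qquad \nabla m(0,0)=-\big(\Var U,\ \Cov(U,V)\big).
\end{equation}

Let $A(s)$ be the sum of $H^{(1)}_{0j}(s)$ over the causes on which $U$ acts, and define $B(t)$ likewise for $V$. Then $P[T_1>s,T_2>t\mid\beps]$ is $e^{-A(s)U-B(t)V}$ times a factor independent of $(U,V)$. Hence, writing $S(s,t)=P[T_1>s,T_2>t]>0$,
\[
\E\big[U\,P[T_1>s,T_2>t\mid\beps]\big]=m\big(A(s),B(t)\big)\,S(s,t).
\]
If $U$ acts on cause $j$ and $h=h^{(1)}_{0j}$, then \eqref{model} and Tonelli's theorem give
\begin{equation}\label{identity}
P[T_1\le s,\,J_1=j,\,T_2>t]=\int_0^s h(u)\,m\big(A(u),B(t)\big)\,S(u,t)\,du .
\end{equation}
Suppose that a second parameter value, marked by tildes, gives the same joint sub-distribution functions. It then gives the same left side of \eqref{identity} and the same $S$. So, for each $t\ge0$ and almost every $s>0$,
\begin{equation}\label{key}
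h(s)\,m\big(A(s),B(t)\big)=\tilde h(s)\,\tilde m\big(\tilde A(s),\tilde B(t)\big).
\end{equation}

Take $t=0$ and let $s\to0+$ outside the exceptional null set. By \eqref{class} and \eqref{origin},
\[
\frac{a(\gamma,\alpha)}{a(\tilde\gamma,\tilde\alpha)}\,s^{\gamma-\tilde\gamma}\to1 .
\]
This forces $\gamma=\tilde\gamma$, and then $\alpha=\tilde\alpha$ because $a(\gamma,\cdot)$ is one-to-one. The argument applies to every cause and, by symmetry, to both individuals. Thus $\bxi=\tilde\bxi$.

Now $h=\tilde h>0$, $A=\tilde A$ and $B=\tilde B$. Since $A$ and $B$ increase continuously and strictly from $0$, \eqref{key} and the continuity of $m$ and $\tilde m$ show that $m=\tilde m$ on a square $[0,\delta]^2$ with $\delta>0$. By \eqref{origin}, the two parameter values give the same $\Var U$ and $\Cov(U,V)$, and by symmetry the same $\Var V$. This holds for every pair, so $\bth=\tilde\bth$.
\end{proof}

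\section{Identifiability from Current Status Data}

Let $X_1,X_2>0$ be monitoring times, jointly independent of $(T_1,J_1,T_2,J_2)$, whose law does not involve $(\bxi,\bth)$. One observes $(X_1,X_2,D_1,D_2)$, where $D_k=J_k$ if $T_k\le X_k$ and $D_k=0$ otherwise. When $X_1=X_2$, the data reveal $F_{j_1j_2}$ only on the diagonal, so Definition 1 does not settle identifiability from these observations. Ghosh et al.\ (2024a, Section 3) list the latter among their regularity conditions. The next theorem verifies it for a class of designs that includes the common Exponential monitoring time of their simulations.

\begin{theorem}\label{cs}
Suppose that the support of each $X_k$ contains an interval $[0,\tau]$ with $\tau>0$, and that the support of $(X_1,X_2)$ contains $(0,0)$. Then, in each model of Theorem \ref{main}, the law of $(X_1,X_2,D_1,D_2)$ determines $(\bxi,\bth)$.
\end{theorem}

\begin{proof}
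Write $F^{(k)}_j(t)=P[T_k\le t,J_k=j]$. For $j,j_1,j_2\ge1$,
\[
P[D_k=j\mid X_k]=F^{(k)}_j(X_k),\qquad
P[D_1=j_1,D_2=j_2\mid X_1,X_2]=F_{j_1j_2}(X_1,X_2).
\]
These functions are continuous. So two parameter values with the same observed law give the same $F^{(k)}_j$ on $[0,\tau]$, and the same $F_{j_1j_2}$ along a sequence $(s_n,t_n)\to(0,0)$ with $s_n,t_n>0$.

At $t=0$, the left side of \eqref{identity} is $F^{(1)}_j(s)$, and $S(s,0)=1-\sum_jF^{(1)}_j(s)$. Hence \eqref{key} holds for $t=0$ and almost every $s<\tau$, and likewise for the second individual. As before, this determines $\bxi$ and then $m(x,0)$ for small $x$. By \eqref{origin} and symmetry, all the frailty variances are determined.

Finally, by \eqref{model}, the ratio $P[T_k\le t,J_k=j\mid\beps]/H^{(k)}_{0j}(t)$ is at most $\epsilon^{(k)}_j$ and tends to $\epsilon^{(k)}_j$ as $t\to0+$. If the pair $(U,V)$ acts on the causes $(j_1,j_2)$, conditional independence and dominated convergence give
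\[
\frac{F_{j_1j_2}(s_n,t_n)}{H^{(1)}_{0j_1}(s_n)\,H^{(2)}_{0j_2}(t_n)}\to\E[UV]=1+\Cov(U,V).
\]
So the covariances are determined as well.
\end{proof}

The last limit is an integrated, distribution-free form of the one that ends the proof of Theorem 2.4 in Ghosh et al.\ (2024a).

\section{Concluding Remarks}

The Gamma density appears in neither proof. Both theorems therefore hold for any family of positive frailty pairs with unit means and finite variances in which the covariance matrix determines the parameter. This covers shared inverse Gaussian frailty and shared or correlated Log-normal frailty, together with their cause-specific versions having independent pairs. Ghosh et al.\ (2024a) suggested these distributions for further study.

Independence across causes is used once, to remove the other pairs from the mean frailty in \eqref{identity}. It is part of the definition of both cause-specific models. Our argument does not cover frailties that are dependent but unequal across causes, as in Gorfine and Hsu (2011).

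\section{References}

\begingroup
\setlength{\parindent}{0pt}\setlength{\parskip}{4pt}

Abbring, J. H., and van den Berg, G. J. (2003). The identifiability of the mixed proportional hazards competing risks model. Journal of the Royal Statistical Society Series B, 65(3), 701--710.

Elbers, C., and Ridder, G. (1982). True and spurious duration dependence: the identifiability of the proportional hazard model. The Review of Economic Studies, 49(3), 403--409.

Ghosh, B. (2026). Bivariate current status data with competing risks using frailty models. Ph.D. thesis, Indian Statistical Institute, Kolkata.

Ghosh, B., Dewanji, A., and Das, S. (2024a). Parametric analysis of bivariate current status data with competing risks using frailty model. arXiv:2405.05773.

Ghosh, B., Dewanji, A., and Das, S. (2024b). Model identifiability for bivariate failure time data with competing risk: non-parametric cause-specific hazards and Gamma frailty. arXiv:2405.07722.

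Ghosh, B., Dewanji, A., and Das, S. (2024c). Model identifiability for bivariate failure time data with competing risks: parametric cause-specific hazards and non-parametric frailty. Preprint (cited from memory).

Gorfine, M., and Hsu, L. (2011). Frailty-based competing risks model for multivariate survival data. Biometrics, 67(2), 415--426.

Heckman, J., and Singer, B. (1984). The identifiability of the proportional hazard model. The Review of Economic Studies, 51(2), 231--241.

Johnson, N. L., and Kotz, S. (1975). A vector multivariate hazard rate. Journal of Multivariate Analysis, 5(1), 53--66.

Vaupel, J. W., Manton, K. G., and Stallard, E. (1979). The impact of heterogeneity in individual frailty on the dynamics of mortality. Demography, 16(3), 439--454.

Vaupel, J. W., and Yashin, A. I. (1985). Heterogeneity's ruses: some surprising effects of selection on population dynamics. The American Statistician, 39(3), 176--185.

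Yashin, A. I., Vaupel, J. W., and Iachine, I. A. (1995). Correlated individual frailty: an advantageous approach to survival analysis of bivariate data. Mathematical Population Studies, 5(2), 145--159.

\endgroup
\end{document}
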